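\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\Ima}{Im}
\allowdisplaybreaks

\begin{document}
\title{Annulus Environments in Which Workload Balancing Alone Yields Optimal Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partition bars that slide around a convex hole equalize the workload of a multi-agent system without using the coverage cost, and they stop at one of a whole circle of equitable configurations. This note determines the smooth environments in which the outcome is nevertheless globally optimal for the quadratic cost, for every team size and every initial placement of the bars, in cyclic order or not. This happens exactly when the centroid of the bar, parametrized by swept workload, is the Joukowski image of a rotating pendulum or a limiting lima\c{c}on. On an explicit open set of environments, placements in cyclic order already force this conclusion. It is further proved that the centroid curve and the total workload determine the annulus and can be perturbed freely. For uniform density, this gives a four-parameter family of such annuli up to similarity, of which only a one-parameter subfamily is round. An exactly solvable case study illustrates the results.
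\end{abstract}

\section{Introduction}\label{sec:introduction}
Multi-agent coverage control deploys a team so that events in a region can be served at low cost~\cite{cor04}. In missions such as patrolling a shoreline or monitoring the surroundings of a facility, the region encloses an obstacle, and the agents are also expected to carry equal workloads.

Region partition is the usual way to combine these two goals. Generalized Voronoi diagrams accommodate workload constraints in convex regions~\cite{cor10,pav11}. For hollow regions, Zhai and Fan~\cite{zf22} balance the workload with bars that rotate about a common point. They observe that the equitable partitions form a one-parameter family, and they add a circular search, with team-wide exchange of costs, to approximate its best member. A search is also used in~\cite{fz25}, where more general annuli are treated by conformal mapping. Recently, Zhai~\cite{zhai26} dispensed with the common point by sliding the bars along a convex inner boundary, perpendicular to it. That law is fully distributed, converges exponentially, and contains no search.

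However, the sliding law never evaluates the cost, and the cited works do not say when anything is lost by this. Nothing is lost on a round annulus with uniform density, where all equitable partitions are congruent. It is natural to ask whether symmetry is the only possible reason: \emph{in which environments does workload balancing alone solve the coverage problem?} The question resembles the Birkhoff problem for billiards, where one assumes continuous families of periodic orbits and seeks the shape of the table~\cite{adk16}. The contributions of this note are the following.
\begin{enumerate}
\item Classify the smooth environments in which the law is optimal for all team sizes and all initial placements (Theorem~\ref{thm:main}). No analyticity, symmetry or closeness to a round annulus is assumed.
\item Obtain the same classification on an explicit open set of environments using only placements in cyclic order (Theorem~\ref{thm:local}). Whether such placements suffice for every smooth environment is left open.
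\item Reconstruct the annulus from its centroid curve for any given density (Theorem~\ref{thm:real}). This produces non-round examples, and shows that every annulus can be approximated by annuli in which the law is exactly optimal for all large teams.
\end{enumerate}
The sufficiency part of the classification is a cyclic identity for elliptic functions. It is proved by the pole cancellation argument of Khare, Lakshminarayan and Sukhatme~\cite{kls}, which was also applied to Poncelet polygons in~\cite{rgr21}. Those works start from elliptic functions and derive identities. The main work here is in the opposite direction, from the identities for an unknown smooth function to its elliptic form.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:tech} contains the lemmas and theorems, Section~\ref{sec:case} works out examples, and Section~\ref{sec:con} concludes.

{\sl Notation:} The plane is identified with $\mathbb C$, and smooth means $\mathcal C^\infty$. The Fourier coefficients of a $2\pi$-periodic function $g$ are $\hat g(n)$. We call $g$ even about $\alpha$ if $g(2\alpha-u)=g(u)$. The letter $\Gamma$ denotes a positive constant that may change from line to line.

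\section{Problem Formulation}\label{sec:prob}
Let $\gamma(\ell)$ be a smooth closed convex curve of length $L$, parametrized counterclockwise by arc length, with curvature $\kappa>0$ and outward unit normal $\mathbf n$. An \emph{annulus} is a region
$$
\Omega=\{\gamma(\ell)+t\,\mathbf n(\ell):\ \ell\in\mathbb R,\ 0\le t\le H(\ell)\},
$$
where $H$ is smooth, positive and $L$-periodic. The segment with $\ell$ fixed is the \emph{bar} at $\ell$. The workload density $\rho$ is a smooth function on the plane with a positive lower bound. We call $(\Omega,\rho)$ an \emph{environment}, and we write $M=\int_\Omega\rho\,dx$ and $\mu=M/2\pi$.

Place $N\ge2$ labeled bars at distinct points of $\gamma$. Agent $j$ is responsible for the subregion $\Omega_j$ swept counterclockwise from bar $j$ to bar $j+1$, with indices modulo $N$. The bar positions lift to
$$
\ell_1<\ell_2<\dots<\ell_{N+1}=\ell_1+wL,\qquad \ell_{j+1}-\ell_j<L,
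$$
for an integer $1\le w<N$, the \emph{multiplicity}. Bars in cyclic order have $w=1$ and give an ordinary partition. In general almost every point is served by $w$ agents, as in higher order coverage~\cite{jiang17}. With $m_j=\int_{\Omega_j}\rho\,dx$, the partition law of~\cite{zhai26} reads
\begin{equation}\label{part}
\dot\ell_j=\kappa_s(m_j-m_{j-1}),\qquad \kappa_s>0 .
\end{equation}
For fixed $N$ and $w$, the optimization problem of~\cite{zhai26} with the quadratic service cost is
\begin{equation}\label{opt}
\min_{p,\ell}\ J=\sum_{j=1}^N\int_{\Omega_j}|x-p_j|^2\rho(x)\,dx\qquad\text{s.t.}\quad m_1=\dots=m_N .
\end{equation}
As in that problem, the agent positions $p_j$ are unconstrained. The best $p_j$ is then the centroid of $\Omega_j$, and $J$ is always evaluated there.

An environment is \emph{$(N,w)$-optimal} if \eqref{part} converges to a global minimizer of \eqref{opt} from every placement of $N$ bars with multiplicity $w$. It is \emph{self-optimizing} if it is $(N,w)$-optimal for all $1\le w<N$. The goal is to find all self-optimizing environments.

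The answer is expressed through one curve. Put $\varrho(\ell,t)=\rho(\gamma+t\mathbf n)(1+t\kappa)$, and define the \emph{workload coordinate} $u$ and the \emph{centroid curve} $c$ by
$$
u=U(\ell)=\frac1\mu\int_0^\ell\!\int_0^{H}\varrho\,dt\,d\ell,\qquad
c(u)=\gamma+a\mathbf n,\qquad a=\frac{\int_0^Ht\varrho\,dt}{\int_0^H\varrho\,dt}.
$$
Then $c$ is smooth and $2\pi$-periodic. With $u_j=U(\ell_j)$, one has
\begin{equation}\label{mom}
m_j=\mu(u_{j+1}-u_j),\qquad \int_{\Omega_j}x\rho\,dx=\mu\int_{u_j}^{u_{j+1}}c\,du .
\end{equation}
From now on, primes on functions denote derivatives in $u$. Let $C(u)=\sum_{k\ne0}C_ke^{iku}$ be the primitive of $c-\hat c(0)$ with zero mean.

For $0\le r<1$, define $\zeta_r=e^{i\psi_r}$ by
$$
\psi_r'=\omega_r\,|1+re^{i\psi_r}|,\qquad\psi_r(0)=0,
$$
where $\omega_r>0$ is chosen so that $\psi_r(2\pi)=2\pi$. Since $\psi_r''=-r\omega_r^2\sin\psi_r$, this is a pendulum that makes one full turn in time $2\pi$. Let $\mathcal P$ be the family of curves
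\begin{equation}\label{family}
c(u)=A_0+A_1\zeta+A_2\frac{\zeta^2}{1+r\zeta},\qquad \zeta=\zeta_r(u-u_0),
\end{equation}
with $A_0,A_1,A_2\in\mathbb C$, $u_0\in\mathbb R$ and $0\le r<1$. For $r>0$, this is a constant plus a linear combination of $1+r\zeta$ and its reciprocal, that is, a Joukowski image of a circle. For $r=0$ it is a lima\c{c}on.

\section{Technical Analysis}\label{sec:tech}
We first reduce optimality to a functional equation for $C$ and solve that equation. We then return from centroid curves to annuli.

\subsection{Key lemmas}

\begin{lemma}\label{lem:curve}
The centroid curve is injective modulo $2\pi$. Its derivative never vanishes and has winding number one about the origin.
\end{lemma}
\begin{proof}
Distinct bars are disjoint because $\gamma$ is convex, which gives injectivity. Write $\mathbf n=e^{i\phi}$. Since $\gamma'=\ell'\,i\mathbf n$, we have
\begin{equation}\label{cprime}
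c'=(a'+iv)\mathbf n,\qquad v=\ell'+a\phi'>0 .
\end{equation}
The first factor stays in the upper half-plane, and the second winds once.
\end{proof}

For $h=2\pi w/N$ and $\theta_j=\theta+jh$, define
$$
S_{N,w}(\theta)=\sum_{j=1}^{N}|C(\theta_j+h)-C(\theta_j)|^2 .
$$
Expanding in Fourier series shows that $\hat S_{N,w}(n)=0$ unless $nh\in2\pi\mathbb Z$, in which case
\begin{equation}\label{four}
\hat S_{N,w}(n)=4N\sum_k\sin^2(kh/2)\,C_k\overline{C_{k-n}} .
\end{equation}

\begin{lemma}\label{lem:red}
An environment is $(N,w)$-optimal if and only if $S_{N,w}$ is constant.
\end{lemma}
\begin{proof}
Convergence follows as in~\cite{zf22,zhai26}. Along \eqref{part},
$$
\dot m_j=\kappa_s\mu\left[\tfrac{dU}{d\ell}(\ell_{j+1})(m_{j+1}-m_j)-\tfrac{dU}{d\ell}(\ell_j)(m_j-m_{j-1})\right].
$$
This is a consensus system on a cycle with symmetric weights bounded away from zero. Hence the inequalities $0<m_j<M$ persist, each $m_j$ tends to $wM/N$ exponentially, and each $\ell_j$ converges.

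By \eqref{mom}, the equitable configurations are $u_j=\theta_j$ with $\theta\in\mathbb R$. The sum $\sum_j\ell_j$ is conserved by \eqref{part} and is a strictly increasing function of $\theta$ on these configurations. It therefore determines the limit, and every $\theta$ occurs. Finally, \eqref{mom} and the parallel axis theorem give the cost
\begin{equation}\label{cost}
J=w\int_\Omega|x-\hat c(0)|^2\rho\,dx-\frac{\mu}{h}\,S_{N,w}(\theta).
\end{equation}
Thus every limit is a minimizer exactly when $S_{N,w}$ is constant.
\end{proof}

When $C$ extends meromorphically to $\mathbb C$, put $D(u)=\overline{C(\bar u)}$. Then $S_{N,w}$ extends as well, and summation by parts gives
\begin{equation}\label{ext}
\begin{split}
S_{N,w}(\theta)&=\sum_j[C(\theta_j+h)-C(\theta_j)][D(\theta_j+h)-D(\theta_j)]\\
&=\sum_jD(\theta_j)\,[2C(\theta_j)-C(\theta_j+h)-C(\theta_j-h)] .
\end{split}
\end{equation}

\begin{lemma}\label{lem:ell}
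There is a bijection $r\mapsto\sigma$ from $(0,1)$ onto $(0,\infty)$ with the following property. The curves \eqref{family} with parameter $r$ and $u_0=0$ are exactly the meromorphic functions with periods $2\pi$ and $4i\sigma$ whose only possible poles, modulo these periods, are double poles with zero residue at $-i\sigma$ and $\pi-i\sigma$. For general $u_0$, they are the curves with
\begin{equation}\label{coef}
C_k=B_k\,e^{-iku_0}\frac{q^k}{1-q^{4k}},\qquad q=e^{-\sigma},
\end{equation}
where $B_k\in\mathbb C$ depends only on the parity of $k$.
\end{lemma}
\begin{proof}
Use the Jacobi functions of modulus $\varkappa=2\sqrt r/(1+r)$, with complementary modulus $\varkappa'=(1-r)/(1+r)$ and quarter periods $K,K'$~\cite[Ch.~22]{ww}. Set $\sigma=\pi K'/K$, which decreases from $\infty$ to $0$ as $r$ increases. Since $|1+re^{i\psi}|=(1+r)(1-\varkappa^2\sin^2(\psi/2))^{1/2}$, we have
$$
\zeta_r(u)=E(Ku/\pi)^2,\qquad E=\cn+i\sn .
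$$
Both $\sn$ and $\cn$ change sign under a shift by $2K$ and have period $4iK'$. Modulo these shifts, their poles are simple and lie at $\pm iK'$, with residues $1/\varkappa$ for $\sn$ and $\mp i/\varkappa$ for $\cn$. So $E$ has a pole only at $-iK'$. It follows that $\zeta_r$ is a nonconstant affine function of the Weierstrass function $\wp(u+i\sigma)$ with periods $2\pi$ and $4i\sigma$.

The formulas $\sn(x+K)=\cn x/\dn x$ and $\cn(x+K)=-\varkappa'\sn x/\dn x$ give
\begin{equation}\label{half}
\zeta_r(u+\pi)=-\frac{\cn+i\varkappa'\sn}{\cn-i\varkappa'\sn}=-\frac{\zeta_r(u)+r}{1+r\zeta_r(u)} .
\end{equation}
Hence the curves \eqref{family} with $u_0=0$ form the span of $1$, $\zeta_r(u)$ and $\zeta_r(u+\pi)$. The first claim now follows from Liouville's theorem. Integrating $\zeta_r(u)e^{-iku}$ around a period rectangle between $\Ima u=-4\sigma$ and $\Ima u=0$ shows that $(1-q^{4k})\hat\zeta_r(k)$ is a fixed nonzero multiple of $kq^k$. This gives \eqref{coef}.
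\end{proof}

\begin{lemma}\label{lem:suff}
If $c\in\mathcal P$, then every $S_{N,w}$ is constant.
\end{lemma}
\begin{proof}
If $r=0$, only $C_1$ and $C_2$ can be nonzero. Then $\hat S_{N,w}(n)=0$ for $|n|\ge2$ by \eqref{four}, and for $|n|=1$ because $0<h<2\pi$.

Let $r>0$, and shift $u$ so that $u_0=0$. By Lemma~\ref{lem:ell}, $C$ is meromorphic with simple poles, and $C(u+4i\sigma)-C(u)$ is constant. The first line of \eqref{ext} shows that $S_{N,w}$ has periods $2\pi$ and $4i\sigma$, with possible poles only on the lines $\Ima\theta=\pm\sigma$ modulo $4\sigma$.

On the line $\Ima u=\sigma$, the function $C$ is regular, and the poles $\alpha$ of $D$ lie in $i\sigma+\pi\mathbb Z$. Since $\wp$ is even about each half-period, $c$ is even about each such $\alpha$. Thus $C(\alpha+h)+C(\alpha-h)=2C(\alpha)$, and the bracket in the second line of \eqref{ext} cancels the pole. So $S_{N,w}$ has no pole on this line. Being real on $\mathbb R$, it has none on the conjugate line either, and it is constant.
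\end{proof}

The converse begins with a regularity statement. This is the only step that needs multiplicities $w>1$.

\begin{lemma}\label{lem:mero}
In a self-optimizing environment, either $C$ is a trigonometric polynomial, or $C$ extends to a meromorphic function on $\mathbb C$ with at least one pole.
\end{lemma}
\begin{proof}
Regard $C$ as a map $Z$ into $\mathbb R^2$, with Fourier coefficients $z_k\in\mathbb C^2$ satisfying $z_{-k}=\bar z_k$. Extend the dot product bilinearly to $\mathbb C^2$. For $k\ge1$ put
$$
Z_k=z_ke^{iku}+z_{-k}e^{-iku},\qquad f_k=Z_k\cdot Z .
$$
We show that each $f_k$ is more regular than $Z$, and we recover $Z$ from two of them.

\emph{Step 1: A quadratic relation.}
Formula \eqref{four} also holds with $z_k\cdot z_{n-k}$ in place of $C_k\overline{C_{k-n}}$. Taking $N=n$ and using Lemma~\ref{lem:red}, we get
$$
\sum_l(1-\cos lh)\,z_l\cdot z_{n-l}=0,\qquad h=2\pi w/n,\quad 0\le w<n .
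$$
Let $n>2k$. Multiply by $e^{-ikh}$ and average over $w$. Only the classes $l\equiv\pm k\pmod n$ remain, and the substitution $l\mapsto n-l$ shows that they contribute equally. Hence $\sum_{j\in\mathbb Z}z_{k+jn}\cdot z_{n-k-jn}=0$. The terms $j=0,1$ add up to $\hat f_k(n)$, so
\begin{equation}\label{quad}
\hat f_k(n)=-\sum_{j\ge1}\sum_{\pm}z_{(j+1)n\pm k}\cdot\bar z_{jn\pm k},\qquad n>2k .
\end{equation}

We may assume that at least two of the $Z_k$ are nonzero. Then $\Delta=\det(Z_k,Z_l)\not\equiv0$ for some $k<l$. Indeed, the four frequencies $\pm k\pm l$ are distinct, so otherwise all coefficients $z_n$ would be parallel. The curve $c$ would then lie on a line, contrary to Lemma~\ref{lem:curve}.

Fix such $k,l$ and put $R=\Delta Z$. By Cramer's rule, $\hat R(n)$ is a fixed linear combination, with vector coefficients, of $\hat f_k(n\pm l)$ and $\hat f_l(n\pm k)$. With $d=2(k+l)$ and $T(n)=\sum_{j\ge n}|z_j|$, relation \eqref{quad} yields
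\begin{equation}\label{gain}
|\hat R(n)|\le\Gamma\,T(n-d)\,T(2n-d),\qquad n>d .
\end{equation}

\emph{Step 2: $Z$ is analytic.}
Write $\Delta$ as a monomial in $e^{iu}$ times $\prod_{\nu=1}^s(1-\xi_\nu e^{iu})$. Choose $\delta>0$ so that $e^\delta|\xi_\nu|<1$ whenever $|\xi_\nu|<1$. For a cutoff $\Lambda>0$, define
$$
W(n)=e^{\delta\min\{\max(n,0),\Lambda\}},\qquad \|g\|_t=\sup_n\,(1+|n|)^tW(n)|\hat g(n)| .
$$
These norms are finite for smooth $g$. All constants in this step are independent of $\Lambda$.

Let $y$ be a fixed smooth function and $g=(1-\xi_\nu e^{iu})y$. We claim that $\|y\|_t\le\Gamma(1+\|g\|_{t+1})$ for $t\ge1$. Negative indices contribute a constant, so consider $n\ge0$. If $|\xi_\nu|<1$, use
$$
\hat y(n)=\sum_{j\ge0}\xi_\nu^{\,j}\hat g(n-j),\qquad W(n)\le e^{\delta j}W(n-j),\qquad 1+n\le(1+j)(1+|n-j|).
$$
If $|\xi_\nu|\ge1$, use
$$
\hat y(n)=-\sum_{j\ge1}\xi_\nu^{-j}\hat g(n+j),\qquad W(n)\le W(n+j),\qquad\sum_{j\ge1}(1+n+j)^{-t-1}\le(1+n)^{-t}.
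$$
This proves the claim. Applying it $s$ times gives $\|Z\|_2\le\Gamma(1+\|R\|_{s+2})$.

For $n>d$ we have $W(n)T(2n-d)\le2\|Z\|_2$. Also $(1+n)^{s+2}T(n-d)\to0$, since $Z$ is smooth. By \eqref{gain}, for every $\varepsilon>0$ there is $\Gamma_\varepsilon$ with $\|R\|_{s+2}\le\Gamma_\varepsilon+\varepsilon\|Z\|_2$. Taking $\varepsilon$ small bounds $\|Z\|_2$ independently of $\Lambda$. Letting $\Lambda\to\infty$ gives $z_n=O(e^{-\delta|n|})$.

\emph{Step 3: $Z$ is meromorphic on $\mathbb C$.}
By an exponential polynomial we mean a finite linear combination of sequences $n^je^{-i\beta n}$ with $j\ge0$ an integer and $\Ima\beta<0$. Say that a sequence is of class $\tau$ if it is an exponential polynomial plus $O(e^{-\tau n})$ as $n\to+\infty$. By Step 2, $(z_n)$ is of class $\delta$.

Suppose that $(z_n)$ is of class $\tau\ge\delta$. Its exponential polynomial part is $O(e^{-\delta n})$, so each product in \eqref{quad} is of class $\tau+2\delta$. The products with $j$ beyond a large fixed bound add up to $O(e^{-(\tau+2\delta)n})$. Therefore $(\hat R(n))$ is of class $\tau+2\delta$.

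An exponential polynomial has a rational generating function, and $\hat R(-n)=\overline{\hat R(n)}$. So $R$, and with it $Z=R/\Delta$, is meromorphic for $|\Ima u|<\tau+2\delta$. Move the integral defining $z_n$ to a pole-free line $\Ima u=-\tau_1$ with $\tau+\delta<\tau_1<\tau+2\delta$. The residue theorem shows that $(z_n)$ is of class $\tau+\delta$. By induction, $Z$ is meromorphic in every strip.

\emph{Step 4: If $Z$ is entire, it is a trigonometric polynomial.}
Put $Q(y)=1+\sum_n|z_n|e^{|n|y}$ for $y>0$. By \eqref{gain}, $|\hat R(n)|\le\Gamma Q(y)^2e^{(2d-3|n|)y}$ for $|n|>d$. For large $y$, it follows that $|R|\le\Gamma e^{3dy}Q(y)^2$ on the line $\Ima u=1-3y$. On that line $|\Delta|\ge1/\Gamma$, because $\Delta$ is a nonzero real trigonometric polynomial. Integrating along the line gives $|z_n|\le\Gamma e^{3dy}Q(y)^2e^{-(3y-1)|n|}$, and hence
$$
Q(5y/2)\le\Gamma e^{3dy}Q(y)^2 .
$$
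Thus $g(y)=y^{-1}\log Q(y)$ satisfies $g(5y/2)\le\frac45g(y)+\Gamma$. So $g$ is bounded along a sequence $y\to\infty$, which forces $z_n=0$ for all large $|n|$. Since $Z$ is entire whenever $C$ is, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:poles}
Let $c$ be a centroid curve for which $S_{N,1}$ is constant for all $N\ge2$. If $C$ is a trigonometric polynomial, or a meromorphic function on $\mathbb C$ with at least one pole, then $c\in\mathcal P$.
\end{lemma}
\begin{proof}
First let $C$ be a trigonometric polynomial with extreme frequencies $k_-\le k_+$. Both are nonzero. The winding number of $c'$ lies between them, so $k_-\le1\le k_+$. If $n=k_+-k_-\ge2$, then \eqref{four} with $N=n$ reduces to the term $k=k_+$, and it forces $n\mid k_+$. Then $k_-$ is a positive multiple of $n$, a contradiction. So the frequencies lie in $\{1,2\}$, which is \eqref{family} with $r=0$.

Now let $\Pi\neq\emptyset$ be the set of poles of $C$, so that $\bar\Pi$ is the set of poles of $D$.

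\emph{Step 1: Each pole gives a reflection.}
Fix $\alpha\in\bar\Pi$. Modulo $2\pi$, its horizontal line contains finitely many points of $\Pi\cup\bar\Pi$. So for all large primes $N$ and $h=2\pi/N$, none of the points $\alpha+jh$ with $0<j<N$ is among them. The terms of \eqref{ext} that can be singular at $\theta=\alpha$ are then
$$
2C(\theta)D(\theta)-C(\theta)[D(\theta+h)+D(\theta-h)]-D(\theta)[C(\theta+h)+C(\theta-h)],
$$
and their sum must be regular. If $\alpha\in\Pi$, the first term would have a pole of higher order than the others. Hence $\Pi\cap\bar\Pi=\emptyset$.

It follows that $2C(\theta)-C(\theta+h)-C(\theta-h)$ vanishes at $\alpha$ at least to the order of the pole of $D$. This holds for a sequence $h\to0$, so the identity theorem gives $C(\alpha+h)+C(\alpha-h)=2C(\alpha)$ for all $h$. Thus $c$ is even about $\alpha$. If the pole were multiple, we would also get $c(\alpha+h)+c(\alpha-h)=2c(\alpha)$, and $c$ would be constant.

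So the poles of $c$ are double with zero residue. Reflection about any point of $\bar\Pi$ preserves $\Pi$ and the leading coefficients of $c$ at its poles. Composing two reflections shows that $2(\alpha_1-\alpha_2)$ is a period of $c$ for all $\alpha_1,\alpha_2\in\bar\Pi$. By injectivity, real periods lie in $2\pi\mathbb Z$. Therefore
\begin{equation}\label{line}
\text{two poles on the same horizontal line differ by a multiple of }\pi .
\end{equation}

\emph{Step 2: A strip without poles.}
Let $\sigma=\min_{\beta\in\Pi}|\Ima\beta|>0$. After a real shift of $u$, and after exchanging $C$ with $D$ if necessary, we have $-i\sigma\in\Pi$. The exchange preserves injectivity and the sums $S_{N,1}$, and it reverses the winding number. Reflection about $i\sigma$ gives $3i\sigma\in\Pi$. Hence $c$ is also even about $-3i\sigma$ and has period $8i\sigma$.

Consider the strip $\Sigma=\{-\sigma<\Ima u<3\sigma\}$. By the choice of $\sigma$ and reflection about $i\sigma$, a pole in $\Sigma$ must have the form $x+i\sigma$ with $x$ real. Then $-x+i\sigma$ is a pole too, and \eqref{line} leaves three cases modulo $2\pi$.
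\begin{itemize}
\item If $x=0$, then $i\sigma\in\Pi\cap\bar\Pi$, which is impossible.
\item If $x=\pi$, then $i\sigma$ and $\pi-i\sigma$ lie in $\bar\Pi$, so they are not poles of $C$. Hence $O(u)=C(u+\pi)-C(u)$ has poles at both $\pm i\sigma$. The constant $S_{2,1}(u)=2O(u)\overline{O(\bar u)}$ would then have a pole.
\item If $x=\pm\pi/2$, both points $\pm\pi/2+i\sigma$ are poles, with equal leading coefficients. Reflection about $\pi/2-i\sigma$ shows the same for $-i\sigma$ and $\pi-i\sigma$, and it gives the period $\pi-4i\sigma$. By \eqref{line}, these four are all the poles with $-\sigma\le\Ima u<3\sigma$, modulo $2\pi$. So the elliptic function $c(u+\pi)-c(u)$ has no poles and is constant. It changes sign under a shift by $\pi$, so it is zero. This contradicts injectivity.
\end{itemize}
Thus $\Sigma$ contains no pole.

\emph{Step 3: The remaining poles.}
Suppose that $\beta\in\Pi$ has $\Ima\beta=-y$ with $\sigma<y\le3\sigma$. Reflecting $\Sigma$ about $\bar\beta$ gives the pole-free strip $2y-3\sigma<\Ima u<2y+\sigma$. This strip contains the pole $3i\sigma$ if $y<3\sigma$, and the pole $\beta+8i\sigma$ if $y=3\sigma$. So there is no such $\beta$. By evenness about $-3i\sigma$, there is no pole with $-5\sigma<\Ima u<-\sigma$.

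Modulo $2\pi$ and $8i\sigma$, the poles therefore lie among $-i\sigma$, $\pi-i\sigma$, $3i\sigma$ and $\pi+3i\sigma$. Reflection about $i\sigma$ matches the principal parts at the first two points with those at the last two. Subtracting a suitable combination of $\zeta_r(u)$ and $\zeta_r(u+\pi)$, with $r$ as in Lemma~\ref{lem:ell}, leaves a constant. Hence $c\in\mathcal P$.

It remains to exclude the exchange of $C$ with $D$. Let $\nu$ be the winding number of $c'$ along $\mathbb R$. Since $c'(x+2i\sigma)=-c'(-x)$, its winding number along $\mathbb R+2i\sigma$ is $-\nu$. There is no pole between these lines, so the argument principle gives $2\nu\ge0$. After an exchange we would have $\nu=-1$, so none took place.
\end{proof}

The last lemma replaces the multiplicities $w>1$ by the divisors of a frequency. For $C_1C_2C_3\ne0$, define
$$
\eta(C)=\max_{j=1,2,3}\ \frac1{|C_j|}\sum_{|k|\ge j,\ k\ne j}k^6|C_k|,\qquad
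\chi(C)=\exp\left(2i\arg\frac{C_2^2}{C_1C_3}\right).
$$

\begin{lemma}\label{lem:three}
There is an absolute constant $\eta_1>0$ with the following property. Let $C$ and $\tilde C$ be smooth periodic functions with zero mean, each having $S_{N,1}$ constant for all $N\ge2$. Suppose that $C_j=\tilde C_j\ne0$ for $j=1,2,3$, and that $\eta=\max\{\eta(C),\eta(\tilde C)\}<\eta_1|1-\chi(C)|$. Then $C=\tilde C$.
\end{lemma}
\begin{proof}
Put $X=C-\tilde C$, $G=(C+\tilde C)/2$ and $\|X\|=\sup_k|X_k|$. For $k\ne0$, let $P_k$ be the polynomial with $P_k(\sin^2x)=\sin^2kx/\sin^2x$. It has degree $|k|-1$ and leading coefficient $(-4)^{|k|-1}$, and $|P_k|\le k^2$ on $[0,1]$. Subtracting the two versions of \eqref{four} gives
\begin{equation}\label{div}
\sum_{k\ne0}P_k\big(\sin^2(\pi/N)\big)\left[\bar G_kX_{n+k}+G_k\overline{X_{k-n}}\right]=0
\end{equation}
for every $n\ge2$ and every divisor $N\ge2$ of $n$.

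Let $j\in\{1,2,3\}$, and suppose that $n$ has at least $j$ such divisors. Take the divided difference of \eqref{div} at $j$ of the distinct nodes $\sin^2(\pi/N)$, and divide by $(-4)^{j-1}$. The coefficient of the $k$-th bracket becomes $0$ for $|k|<j$ and $1$ for $|k|=j$. Its modulus is at most $k^6$ for all $k$, by Markov's inequality $\max_{[0,1]}|dP/dt|\le2(\deg P)^2\max_{[0,1]}|P|$. With $g_j=C_j/\bar C_j$, we obtain
\begin{equation}\label{rel}
\left|X_{n+j}+g_j\overline{X_{j-n}}\right|\le2\eta\|X\| .
\end{equation}

Write $\approx$ for equality up to an absolute constant times $\eta\|X\|$. Put $\alpha=g_2/g_1$ and $\beta=g_3/g_1$, so that $|\alpha|=|\beta|=1$ and $\chi=\alpha^2/\beta$. The case $j=1$ of \eqref{rel} holds for all $n\ge2$, and it eliminates the negative indices from the other two cases:
\begin{align*}
X_{n+2}&\approx\alpha X_n&&\text{if $n$ is composite},\\
X_{n+3}&\approx\beta X_{n-1}&&\text{if $n$ has at least three divisors greater than one}.
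\end{align*}
Let $n\equiv3\pmod6$ with $n\ge15$. Both relations apply to such $n$ and to all even numbers from $6$ on. Consequently
$$
\beta X_{n-1}\approx X_{n+3}\approx\alpha^2X_{n-1},\qquad
\beta^2X_n\approx X_{n+8}\approx\alpha X_{n+6}\approx\alpha\beta X_{n+2}\approx\alpha^2\beta X_n .
$$
Hence $(1-\chi)X_{n-1}\approx0$ and $(1-\chi)X_n\approx0$.

Every even $k\ge4$ reaches such an $n-1$ in at most five steps of size two, and every odd $k\ge5$ reaches such an $n$ in at most four steps of size four. The two relations cover these steps, so $(1-\chi)X_k\approx0$ for all $k\ge4$. We also have $X_0=\dots=X_3=0$, and the case $j=1$ of \eqref{rel} handles $k<0$. Therefore $|1-\chi|\,\|X\|\le\Gamma\eta\|X\|$ with an absolute $\Gamma$, and $\eta_1=1/\Gamma$ suffices.
\end{proof}

\subsection{Characterization of self-optimizing environments}

\begin{theorem}\label{thm:main}
For any environment, the following statements are equivalent.
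\begin{itemize}
\item[1)] It is self-optimizing.
\item[2)] It is $(N,1)$-optimal for all $N\ge2$, and $C$ is either a trigonometric polynomial or a meromorphic function on $\mathbb C$ with at least one pole.
\item[3)] Its centroid curve has the form \eqref{family}.
\end{itemize}
\end{theorem}
\begin{proof}
In view of Lemma~\ref{lem:red}, the implications 1)$\Rightarrow$2), 2)$\Rightarrow$3) and 3)$\Rightarrow$1) are Lemmas~\ref{lem:mero}, \ref{lem:poles} and~\ref{lem:suff}, respectively.
\end{proof}

\begin{theorem}\label{thm:local}
There is an absolute constant $\eta_0>0$ with the following property. An environment satisfying
\begin{equation}\label{cone}
C_1C_2C_3\ne0,\qquad\eta(C)<\eta_0\,|1-\chi(C)|
\end{equation}
is $(N,1)$-optimal for all $N\ge2$ if and only if its centroid curve has the form \eqref{family}.
\end{theorem}
\begin{proof}
Only necessity remains to be shown. Write $\eta=\eta(C)$, so that $|C_2|\le\eta|C_1|$ and $|C_3|\le\eta|C_2|$. For a function $\tilde C$ with coefficients \eqref{coef},
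$$
\frac{\tilde C_3}{\tilde C_1}=\frac{e^{-2iu_0}q^2}{1+q^4+q^8} .
$$
For small $\eta_0$, we can therefore choose $q$, $u_0$, $B_1$ and $B_2$ so that $\tilde C_j=C_j$ for $j=1,2,3$. Then $q^2\le3|C_3/C_1|\le3\eta^2$. For $k\ge1$, formula \eqref{coef} gives $|\tilde C_{k+2}|\le q^2|\tilde C_k|$ and $|\tilde C_{-k}|=q^{2k}|\tilde C_k|$. In particular, $|\tilde C_4|\le q^2|C_2|\le3\eta|C_3|$. Summing these geometric bounds yields $\eta(\tilde C)\le\Gamma\eta$ with an absolute $\Gamma$. If $\eta_0$ is small enough, Lemmas~\ref{lem:red}, \ref{lem:suff} and~\ref{lem:three} give $C=\tilde C$.
\end{proof}

\subsection{Construction of the annulus from its centroid curve}
Fix the density $\rho$. Call a pair $(c,M)$ \emph{realizable} if some annulus has centroid curve $c$ and total workload $M$. The next result uses the perpendicularity of the bars to the inner boundary, which leads to a second-order equation with a maximum principle.

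\begin{theorem}\label{thm:real}
For every density $\rho$, the following claims hold.
\begin{itemize}
\item[1)] A realizable pair comes from exactly one annulus.
\item[2)] Every smooth pair sufficiently close to a realizable pair in $\mathcal C^2\times\mathbb R$ is realizable. The boundary curves depend continuously on the pair in the $\mathcal C^\infty$ topology.
\item[3)] If $c$ is any smooth regular counterclockwise parametrization of a closed convex curve with positive curvature, then $(c,M)$ is realizable for all sufficiently small $M>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $x\in\mathbb C$ and $|\mathbf n|=1$, and let $a,\lambda>0$ satisfy $a\lambda<1$. Put $V(t)=(1+\lambda t)\rho(x+t\mathbf n)$. There is a unique $b>0$ with $\int_{-a}^btV\,dt=0$, and it depends smoothly on the data. Define
$$
F(x,\mathbf n,a,\lambda)=\int_{-a}^bV\,dt,\qquad I_k=\int_{-a}^bt^k\rho(x+t\mathbf n)\,dt .
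$$
The equation for $b$ reads $I_1+\lambda I_2=0$. Differentiating it gives $bV(b)\,\partial_ab=aV(-a)$ and $bV(b)\,\partial_\lambda b=-I_2$. Therefore
\begin{equation}\label{signs}
\partial_aF=(1+a/b)\,V(-a)>0,\qquad\partial_\lambda F=-(\lambda+1/b)\,I_2<0 .
\end{equation}

In an annulus, put $\lambda=\phi'/v$. By \eqref{cprime}, the pair $(c,a)$ determines
\begin{equation}\label{data}
v=\sqrt{|c'|^2-a'^2},\qquad\mathbf n=\frac{c'}{a'+iv},\qquad
\lambda=\frac{(\arg c')'}{v}+\frac{a''-a'(\log|c'|)'}{v^2}.
\end{equation}
The map $(u,t)\mapsto c+t\mathbf n$ has area element $v(1+\lambda t)\,du\,dt$. So the definitions of $u$ and $c$ say that the bar is $\{c+t\mathbf n:-a\le t\le b\}$ and that
\begin{equation}\label{ode}
v\,F(c,\mathbf n,a,\lambda)=\mu,\qquad a>0,\quad|a'|<|c'|,\quad0<a\lambda<1 .
\end{equation}
Conversely, let $c'$ have winding number one, and let $a$ be a smooth periodic solution of \eqref{data}--\eqref{ode}. Then $\gamma=c-a\mathbf n$ satisfies $\gamma'=v(1-a\lambda)\,i\mathbf n$, and $\mathbf n$ turns once at the positive rate $\lambda v$. So $\gamma$ is a closed convex curve with positive curvature and outward normal $\mathbf n$. The width $H=a+b$ then realizes $(c,M)$. It thus suffices to study \eqref{ode}.

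For Claim 1), let $a_1,a_2$ be solutions and suppose that $a_1-a_2$ has a positive maximum. At that point $a_1'=a_2'$ and $a_1''\le a_2''$. So the two solutions share $v$ and $\mathbf n$ there, and $\lambda_1\le\lambda_2$. By \eqref{signs},
$$
F(c,\mathbf n,a_1,\lambda_1)>F(c,\mathbf n,a_2,\lambda_1)\ge F(c,\mathbf n,a_2,\lambda_2),
$$
which contradicts \eqref{ode}. By symmetry, $a_1=a_2$.

For Claim 2), the linearization of \eqref{ode} in $a$ has the form $y\mapsto-\beta_2y''+\beta_1y'+\beta_0y$, with $\beta_2=-\partial_\lambda F/v>0$ and $\beta_0=v\,\partial_aF>0$. On periodic functions it is injective by the maximum principle. It is Fredholm of index zero from $\mathcal C^2$ to $\mathcal C^0$, hence invertible. The implicit function theorem gives a nearby solution, and the strict inequalities persist. Since $\partial_\lambda F\ne0$, the equation locally expresses $a''$ as a smooth function of $(\mu,c,c',c'',a,a')$. This gives smoothness and continuous dependence in $\mathcal C^\infty$.

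For Claim 3), substitute $t=a\tau$ in the equation for $b$. At $a=0$ the rescaled equation has the simple root $b/a=1$. So $F$ extends smoothly across $a=0$, and Taylor expansion gives
$$
F=2a\rho(x)\left[1-\frac a3\big(\lambda+\partial_{\mathbf n}\log\rho(x)\big)+O(a^2)\right].
$$
Let $\lambda_0>0$ and $\mathbf n_0$ be the curvature and outward normal of $c$. We look for a solution of the form
$$
a=\mu y_0+\mu^2(y_1+y),\qquad y_0=\frac1{2|c'|\rho(c)},\qquad y_1=\frac{y_0^2}3\big(\lambda_0+\partial_{\mathbf n_0}\log\rho(c)\big).
$$
Put $Y=(y,\mu y',\mu^2y'')$. For bounded $Y$, formulas \eqref{data} give $v=|c'|+O(\mu^2)$, $\mathbf n=\mathbf n_0+O(\mu)$ and $\lambda=\lambda_0+\mu^2y''/|c'|^2+O(\mu)$. The equation in \eqref{ode} becomes
$$
y-\frac{y_0^2}{3|c'|^2}\,\mu^2y''=\mu\,\Phi(u,\mu,Y),
$$
where $\Phi$ is smooth near $\mu=0$, $Y=0$.

The operator on the left has an inverse that is bounded, uniformly in $\mu$, from the supremum norm to the norm $\sup|Y|$. Indeed, the maximum principle bounds $y$, the equation then bounds $\mu^2y''$, and $\|y'\|_\infty^2\le4\|y\|_\infty\|y''\|_\infty$ bounds $\mu y'$. For small $\mu$, the contraction principle gives a solution with $Y=O(\mu)$. Then $\lambda=\lambda_0+O(\mu)$, and all inequalities in \eqref{ode} hold. Smoothness follows as in Claim 2).
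\end{proof}

\begin{corollary}\label{cor}
The following claims hold.
\begin{itemize}
\item[1)] Every density admits self-optimizing annuli. For $\rho\equiv1$, they form a family with four real parameters up to similarity, and every round annulus is a limit of non-round members.
\item[2)] For every density, every annulus is a $\mathcal C^\infty$ limit of annuli, each of which is $(N,1)$-optimal for all sufficiently large $N$.
\item[3)] In any environment and for $w=1$, the limiting cost of \eqref{part} exceeds the minimum of \eqref{opt} by $O(N^{-s})$ for every $s$, uniformly in the initial placement.
\end{itemize}
\end{corollary}
\begin{proof}
For each $r$, the curve \eqref{family} is convex with positive curvature when $A_1\ne0$ and $A_2/A_1$ is small. Theorems~\ref{thm:main} and~\ref{thm:real} then give self-optimizing annuli for any $\rho$. For $\rho\equiv1$, Theorem~\ref{thm:real} shows that such an annulus is determined up to similarity by $r$, the complex ratio $A_1:A_2$, and $M/(|A_1|^2+|A_2|^2)$. It also shows that the realizable parameters form a relatively open set. When $r>0$, the poles of $c$ determine $r$ and determine $u_0$ modulo $\pi$, so only finitely many parameter values give similar annuli. The round annuli have $r=A_2=0$. This proves Claim 1).

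For Claim 2), truncate the Fourier series of $c$ at a large order $n_0$ and apply Theorem~\ref{thm:real}. By \eqref{four}, the new $S_{N,1}$ is constant for all $N>2n_0$.

For Claim 3), each term of \eqref{four} has an index of modulus at least $|n|/2$. Hence $|\hat S_{N,1}(n)|\le\Gamma_sN|n|^{-s}$ for every $s$. Sum over the nonzero multiples $n$ of $N$ and use \eqref{cost}.
\end{proof}

\begin{remark}
Condition \eqref{cone} is open, and it holds for some self-optimizing annuli arbitrarily close to any round annulus with uniform density. To see this, take $B_1=B/q$ and $B_2=e^{i\pi/4}B/q$ in \eqref{coef}, with $B\ne0$ fixed and $q\to0$. Then $\chi=-1$ and $\eta(C)=O(q)$, and Theorem~\ref{thm:real} applies.
\end{remark}

\begin{remark}
The centroid of a wide subregion may fall outside it, so requiring $p_j\in\Omega_j$ can change problem \eqref{opt}. The classification is not claimed for that variant. For small $h$, however, the centroid is $c(\theta_j+h/2)+O(h^2)$, which lies in $\Omega_j$. The optimality guarantees above therefore remain valid under this constraint once $w/N$ is small.
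\end{remark}

\section{Case Study}\label{sec:case}
Three examples based on the round annulus $1\le|x|\le2$ can be treated exactly.

First take $\rho\equiv1$, so that $M=3\pi$ and $c=\frac{14}9e^{iu}$. For small $\varepsilon>0$, Theorem~\ref{thm:real} gives a unique annulus of the same area with $c=\frac{14}9(e^{iu}+\varepsilon e^{2iu})$. It is not round, yet \eqref{four} gives
$$
S_{N,w}\equiv4N\left(\tfrac{14}9\right)^2\left(\sin^2\tfrac h2+\tfrac{\varepsilon^2}4\sin^2h\right).
$$
All its equitable configurations with given $N$ and $w$ thus have the same cost.

Next keep the round annulus, and let $\rho$ depend only on the polar angle $\phi$ there. Then $c=\frac{14}9e^{i\phi(u)}$, and $du/d\phi$ is proportional to $\rho$. A rational function with constant modulus on the unit circle is a multiple of a quotient of finite Blaschke products. Its winding number therefore has the parity of its degree. So if $c$ has the form \eqref{family}, that expression has degree one in $\zeta$, which means $A_2=0$ or $A_2=-rA_1$. By \eqref{half}, the second case reduces to the first after a shift by $\pi$. Hence $\phi(u)=\phi_0+\psi_r(u-u_0)$. By Theorem~\ref{thm:main}, the environment is self-optimizing exactly when
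$$
\rho(\phi)=\frac{\rho_0}{\sqrt{1+r^2+2r\cos(\phi-\phi_0)}},\qquad\rho_0>0,\quad0\le r<1 .
$$
This is the density of Jacobi's invariant measure in Poncelet's theorem for two circles~\cite{ap16}. The ratio of its extreme values, $(1+r)/(1-r)$, can be arbitrarily large.

Finally, take $\rho=1+\frac34\cos2\phi$, which is not of this form, and let $N=2$. Every pair of opposite bars is an equilibrium of \eqref{part}. With the bars on the horizontal axis and on the vertical axis, the costs are respectively
$$
\frac JM=\frac52-\left(\frac7{3\pi}\right)^2\approx1.948,\qquad
\frac JM=\frac52-\left(\frac{35}{9\pi}\right)^2\approx0.968 .
$$
Outside the classified family, workload balancing can therefore stop at more than twice the optimal cost.

\section{Conclusion}\label{sec:con}
This note determined when sliding partition bars minimize the quadratic coverage cost from every initial placement without any search. The self-optimizing environments are those whose centroid curve is the Joukowski image of a rotating pendulum or a limiting lima\c{c}on. They exist for every density and need not be round. It remains open whether optimality for ordinary partitions alone forces the same form in every smooth environment. This was proved here under the additional hypothesis in statement 2) of Theorem~\ref{thm:main}, and on the open set \eqref{cone}. Other service costs, including the Riemannian distance of~\cite{zhai26}, are also left for future work.

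\begin{thebibliography}{99}
\bibitem{cor04} J. Cort\'es, S. Mart\'inez, T. Karatas, and F. Bullo, ``Coverage control for mobile sensing networks,'' \emph{IEEE Trans. Robot. Autom.}, vol.~20, no.~2, pp.~243--255, 2004.
\bibitem{cor10} J. Cort\'es, ``Coverage optimization and spatial load balancing by robotic sensor networks,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~3, pp.~749--754, 2010.
\bibitem{pav11} M. Pavone, A. Arsie, E. Frazzoli, and F. Bullo, ``Distributed algorithms for environment partitioning in mobile robotic networks,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~8, pp.~1834--1848, 2011.
\bibitem{zf22} C. Zhai and P. Fan, ``Distributed coverage control of multi-agent systems with load balancing in non-convex environments,'' arXiv:2209.01532, 2022.
\bibitem{fz25} X. Feng and C. Zhai, ``Multi-agent coverage control in non-convex annulus region with conformal mapping,'' arXiv:2502.04697, 2025.
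\bibitem{zhai26} C. Zhai, ``Distributed circumferential coverage control in non-convex annulus environments,'' arXiv:2602.06472, 2026.
\bibitem{adk16} A. Avila, J. De Simoi, and V. Kaloshin, ``An integrable deformation of an ellipse of small eccentricity is an ellipse,'' \emph{Ann. of Math.}, vol.~184, no.~2, pp.~527--558, 2016.
\bibitem{kls} A. Khare, A. Lakshminarayan, and U. Sukhatme, ``Cyclic identities involving Jacobi elliptic functions. II,'' arXiv:math-ph/0207019, 2002.
\bibitem{rgr21} P. Roitman, R. Garcia, and D. Reznik, ``New invariants of Poncelet--Jacobi bicentric polygons,'' arXiv:2103.11260, 2021.
\bibitem{jiang17} B. Jiang, Z. Sun, B. D. O. Anderson, and C. Lageman, ``Higher order mobile coverage control with application to localization,'' arXiv:1703.02424, 2017.
\bibitem{ww} E. T. Whittaker and G. N. Watson, \emph{A Course of Modern Analysis}, 4th ed. Cambridge University Press, 1927.
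\bibitem{ap16} E. A. Avksentyev and V. Yu. Protasov, ``Universal measure for Poncelet-type theorems,'' arXiv:1610.00276, 2016.
\end{thebibliography}

\end{document}
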